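\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sd}{\mathbb{S}^{d}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{A Pinsker bound for inner product kernel regression\\ beyond fixed noise and polynomial sample size}
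\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lu, Ding, Zhang and Lin found the exact minimax risk of inner product kernel regression on $\Sd$ for a fixed kernel, a fixed noise variance $\sigma^2>0$ and $n\sim\alpha d^{\gamma}$ samples. We prove a non-asymptotic Pinsker bound, with universal constants, that applies to arbitrary compact rotation-invariant ellipsoids, imposes no relation between $n$ and $d$, and allows any $\sigma\ge0$. Up to an explicit relative error, the minimax risk is the solution of $\cD^\star=\cD((\sigma^2+\cD^\star)/n)$, where $\cD$ is Pinsker's function. For fixed noise this gives a Pinsker bound that is uniform over all dimensions. For vanishing or zero noise it gives new rates with their exact constants, and it locates the noise level at which the classical formula fails.
\end{abstract}

\section{Introduction}

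Suppose that a sequence $\theta$ in a known ellipsoid is observed as
\[
z_j=\theta_j+\sqrt{\tau}\,\xi_j,\qquad j=1,2,\ldots,
\]
with independent standard normal $\xi_j$. Pinsker \cite{pinsker} computed the smallest worst-case squared error $\cD(\tau)$ of a linear filter. He also showed that, for Sobolev ellipsoids, nonlinear estimators gain only a factor $1+o(1)$ as $\tau\to0$. The same value, with $\tau=\sigma^2/n$, governs regression from $n$ samples with noise variance $\sigma^2$, both for regular designs \cite{nussbaum} and for random ones \cite{efromovich}.

Lu, Ding, Zhang and Lin \cite{lu} carried this theory to large dimensions. Their design is uniform on $\Sd$, and their regression function lies in a ball of the interpolation space $[\mathcal H]^s$ of an inner product kernel. Theorem 3.1 of their paper states that the minimax risk satisfies
\begin{equation}\label{eq:old}
\cR_n\sim\cD(\sigma^2/n)\sim\cC^\star d^{-\zeta}\qquad\text{when } n\sim\alpha d^\gamma,
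\end{equation}
with explicit $\cC^\star$ and $\zeta$. Two features of that setting are essential to the proof. The sample size is polynomial in $d$, so only boundedly many degrees of spherical harmonics matter. The noise variance is fixed, so it dominates the error caused by sampling at random points.

We remove both restrictions, and the answer changes. The part of the signal that cannot be learned acts as additional noise, and the minimax risk is approximated by the solution of
\begin{equation}\label{eq:new}
\cD^\star=\cD\Big(\frac{\sigma^2+\cD^\star}{n}\Big).
\end{equation}
Theorem \ref{thm:main} bounds $|\cR_n/\cD^\star-1|$ for every compact rotation-invariant ellipsoid, with constants that depend on nothing. It has three consequences.
\begin{itemize}
\item For fixed noise and a non-polynomial kernel, $\cR_n\sim\cD(\sigma^2/n)$ as $n\to\infty$, uniformly over all $d\ge2$.
\item For $n\sim\alpha d^\gamma$ and $\sigma^2\asymp d^{-\beta}$, we obtain the rate and the constant for every $\beta\in[0,\infty]$, except at an interpolation threshold. The case $\beta=0$ is \eqref{eq:old}, and $\beta=\infty$ is noiseless regression.
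\item In that regime, $\cR_n\sim\cD(\sigma^2/n)$ holds if and only if $\gamma+\beta<\lceil\gamma\rceil(s+1)$.
\end{itemize}

\subsection{Related works}

\paragraph*{Minimax risk in large dimensions}
The closest work is \cite{lu}, which sharpened the rates of \cite{lu2023,zhang}. Later papers give minimax rates for product kernels \cite{zhou} and compare the risk orders of spectral algorithms with the minimax order \cite{lu2026}. These concern polynomial sample sizes and do not identify minimax constants. We know of no earlier exact constant for the model of \cite{lu} when $\sigma\to0$, or when $d\to\infty$ and $n$ is superpolynomial.

\paragraph*{Ellipsoids under random design}
Pathak, Wainwright and Xiao \cite{pathak} characterize the minimax risk over an ellipsoid, up to a constant factor, as the largest Bayes risk of a Gaussian prior. We use this reduction. Our work lies in evaluating the Bayes risks and in losing no constant. Ayme and Loureiro \cite{ayme} bound the averaged risk of linear rules, including its noiseless part. Exact results are known for unconstrained linear regression \cite{mourtada}, and for Euclidean spheres of coefficients under Gaussian design \cite{dicker}. The Marchenko--Pastur constant of the latter reappears in Corollary \ref{cor:poly}(ii).

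\paragraph*{Self-consistent learning curves}
For a given Gaussian prior, the idea of replacing $\sigma^2$ by $\sigma^2$ plus the Bayes risk is due to Sollich \cite{sollich}, who proposed it as an approximation. Equations of this type have been proved for ridge regression with concentrated features \cite{cheng,saeed}, and for inner product kernels with $n\asymp d^k$ \cite{xiao,misiakiewicz,hu}, following \cite{ghorbani}. These theorems evaluate a specified estimator, and on the sphere they treat bounded degrees. A minimax statement needs uniformity over all priors in the ellipsoid and over all degrees. We obtain it from a fourth moment inequality, Proposition \ref{prop:L4}.

\subsection{Notations}
The letters $c,C$ denote positive universal constants that may change from line to line. Norms $\|\cdot\|_q$ refer to the uniform probability measure on $\Sd\subset\mathbb R^{d+1}$, and $d\ge2$ throughout. The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and $\preceq$ is the positive semidefinite order. We write $U\sim V$ if $U/V\to1$, and $U\asymp V$ if $U/V$ stays between two positive constants.

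\section{Problem setting}

The data are $n$ independent copies $(x_i,y_i)$ of
\begin{equation}\label{eq:model}
y=f_\star(x)+\epsilon,\qquad x\text{ uniform on }\Sd,\qquad \E[\epsilon\mid x]=0,\quad \E[\epsilon^2\mid x]\le\sigma^2,
\end{equation}
where $\sigma\ge0$. We write $X=(x_1,\ldots,x_n)$.

\subsection{Inner product kernels}

Let $\mathrm P_k$ be the projection onto the spherical harmonics of degree $k$, and let $Y_{k,1},\ldots,Y_{k,N_k}$ be an orthonormal basis of its range. The dimensions increase with $k$. They satisfy $N_0=1$, $N_1=d+1$ and
\[
N_{\le k}:=\sum_{j\le k}N_j=\binom{d+k}{d}+\binom{d+k-1}{d}.
\]
Let $G_k$ be the Gegenbauer polynomial of degree $k$ for $\Sd$, with $G_k(1)=1$. Then $|G_k|\le1$ on $[-1,1]$, and the addition formula reads $\sum_jY_{k,j}(x)Y_{k,j}(x')=N_kG_k(\langle x,x'\rangle)$. By the Funk--Hecke formula, a kernel $\Phi(\langle x,x'\rangle)$ acts on degree $k$ as multiplication by
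\[
\mu_k=\E\big[\Phi(\langle x,x'\rangle)\,G_k(\langle x,x'\rangle)\big],
\]
where $x,x'$ are independent and uniform. See \cite{daixu} for these facts.

\subsection{Ellipsoids and the interpolation space}

Let $w=(w_k)_{k\ge0}$ be a nonnegative sequence with $w_k\to0$ and $\bar w:=\max_kw_k>0$. It may depend on $d$ and $n$, and it need not be monotone. Put
\[
\cF(w)=\Big\{f\in L^2:\ \sum_k\|\mathrm P_kf\|_2^2/w_k\le1\Big\},\qquad
\cR_n=\inf_{\hat f}\ \sup\ \E\|\hat f-f_\star\|_2^2,
\]
with $0/0=0$ and $a/0=\infty$ for $a>0$. The infimum is over all estimators. The supremum is over all laws \eqref{eq:model} with $f_\star\in\cF(w)$. All our results remain true if the noise is required to be Gaussian with variance $\sigma^2$. The dimension of $\cF(w)$ is $\sum_{k:w_k>0}N_k$. When $\sigma=0$, we assume that it exceeds $n$.

The main theorems need nothing more. The following special case is used in their corollaries.

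\begin{assumption}\label{ass:kernel}
The function $\Phi(t)=\sum_ja_jt^j$ and the numbers $s,R>0$ are fixed, with $a_j\ge0$, $a_0>0$ and $\sum_ja_j<\infty$. The weights are $w_k=R\mu_k^s$.
\end{assumption}

Under Assumption \ref{ass:kernel}, $\cF(w)$ is the ball of radius $\sqrt R$ in $[\mathcal H]^s$ studied in \cite{lu}.

\begin{assumption}\label{ass:poly}
As $d\to\infty$, $n\sim\alpha d^\gamma$ for fixed $\alpha,\gamma>0$, and $a_j>0$ for $j\le\lfloor\gamma\rfloor+1$. Either $\sigma^2\sim\sigma_0^2d^{-\beta}$ for fixed $\sigma_0>0$ and $\beta\ge0$, or $\sigma=0$. In the latter case we set $\beta=\infty$ and $\sigma_0=0$.
\end{assumption}

\section{Main Results}

\begin{definition}\label{def:quantities}
For $\tau>0$, let $\kappa=\kappa(\tau)>0$ be the solution of Pinsker's equation
\begin{equation}\label{eq:kappa}
\tau\sum_{k:w_k>0}N_k\,w_k^{-1/2}\ell_k=\kappa,\qquad \ell_k=\big(1-\kappa w_k^{-1/2}\big)_+,
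\end{equation}
with $\ell_k=0$ if $w_k=0$. Put $\cN_1=\sum_kN_k\ell_k$ and $\cN_2=\sum_kN_k\ell_k^2$, and define
\[
\cD(\tau)=\tau\cN_1,\qquad S(\tau)=\sigma^2+\cD(\tau),\qquad \fn(\tau)=\frac{S}{\tau}=\frac{\sigma^2}{\tau}+\cN_1,\qquad \rho(\tau)=\frac{\cD}{S}.
\]
Let $\tau^\star$ be the solution of $\fn(\tau^\star)=n$, and let $\cD^\star=\cD(\tau^\star)$. The error terms are
\[
M(\tau)=\min\Big\{\fn,\frac{e^d}{\rho}\Big\},\qquad
\omega(\tau)=\min\Big\{\frac1{\cN_1},\ \frac1d+\frac{\tau}{w_0}\Big\},\qquad
\varepsilon_c(\tau)=M^{-c}+\omega^c+\frac{\bar w}{S}\,e^{-M^c}.
\]
\end{definition}

Proposition \ref{prop:saddle} shows that $\kappa$ and $\tau^\star$ exist and are unique. Thus $\cD^\star$ is the positive solution of \eqref{eq:new}.

\begin{theorem}\label{thm:main}
There are universal constants $c,C>0$ with the following property. Let $d\ge2$, $n\ge1$, $\sigma\ge0$ and $w$ be arbitrary, and put
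\[
\varepsilon=\varepsilon_c(\tau^\star),\qquad \Delta=\frac{\sigma^2+\kappa(\tau^\star)^2}{\sigma^2+\cD^\star}=1-\frac{\cN_2(\tau^\star)}{n}.
\]
If $C\varepsilon\le\Delta$, then
\[
\Big|\frac{\cR_n}{\cD^\star}-1\Big|\le\frac{C\varepsilon}{\Delta}.
\]
\end{theorem}

The margin $\Delta$ is small only near an interpolation threshold, where $\cD^\star$ is itself very sensitive to $n$. It disappears when the error is measured in the sample size.

\begin{theorem}\label{thm:size}
There are universal constants $c,C>0$ such that the following holds for all $d\ge2$, $\sigma\ge0$, $w$ and $\tau>0$, and for every $\delta$ with $C\varepsilon_c(\tau)\le\delta\le1$.
\begin{itemize}
\item[(i)] If $n\ge(1+\delta)\fn(\tau)$, then $\cR_n\le(1+\delta)\cD(\tau)$. This bound is achieved by kernel ridge regression with a suitably chosen inner product kernel.
\item[(ii)] If $1\le n\le(1-\delta)\fn(\tau)$, then $\cR_n\ge(1-\delta)\cD(\tau)$.
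\end{itemize}
\end{theorem}

In words, reaching the risk $\cD(\tau)$ takes the $\sigma^2/\tau$ samples predicted by the sequence model, plus one sample for each of the $\cN_1$ effective degrees of freedom.

Section \ref{sec:calc} studies $\cD^\star$. Section \ref{sec:bounds} outlines the proof of Theorem \ref{thm:size} and deduces Theorem \ref{thm:main} from it. The complete proofs are in the appendices. We first explain what the theorems give.

\paragraph*{The size of the error}
At $\tau^\star$ we have $M\ge\min\{n,e^d\}$. Suppose that $\sigma$, $\bar w$ and $1/w_0$ are bounded. Then $\varepsilon\to0$ whenever $n$ and $d$ tend to infinity, at any relative speed, provided that
\begin{equation}\label{eq:range}
\log\frac1{\sigma^2+\cD^\star}\le\frac12\min\{n,e^d\}^c.
\end{equation}
This condition fails only if the noise and the risk are both extremely small; see Remark \ref{rem:gauss}. Condition \eqref{eq:range} is not needed for the lower bound, whose proof does not use the last term of $\varepsilon_c$.

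\paragraph*{Fixed noise, arbitrary dimension}
Fixed dimension, polynomial sample size and all regimes between them are covered by one statement.

\begin{corollary}\label{cor:fixed}
Let Assumption \ref{ass:kernel} hold with $\Phi$ not a polynomial, and fix $\sigma>0$. Then
\[
\lim_{n\to\infty}\ \sup_{d\ge2}\ \Big|\frac{\cR_n}{\cD(\sigma^2/n)}-1\Big|=0 .
\]
\end{corollary}

\paragraph*{Exact rate and Pinsker constant for small noise}
In the polynomial regime, equation \eqref{eq:new} can be solved explicitly.

\begin{corollary}\label{cor:poly}
Let Assumptions \ref{ass:kernel} and \ref{ass:poly} hold, and put
\[
p=\min\Big\{\lfloor\gamma\rfloor,\Big\lfloor\frac{\gamma+\beta}{s+1}\Big\rfloor\Big\},\qquad A=\alpha\,p!,\qquad r_k=R(a_kk!)^s .
\]
Then $\cR_n\sim\cC^\star d^{-\zeta}$ in each of the following cases.
\begin{itemize}
\item[(i)] If $p<\gamma$, then $\zeta=\min\{\gamma+\beta-p,(p+1)s\}$ and
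\[
\cC^\star=r_{p+1}\one\{\zeta=(p+1)s\}+\frac{\sigma_0^2\,\one\{\zeta=\gamma+\beta-p\}}{A+(\sigma_0^2/r_p)\one\{\zeta=ps\}} .
\]
\item[(ii)] If $p=\gamma$ and $\beta=ps$, then $\zeta=ps$ and $\cC^\star$ is the positive root of
\[
x^2+\big(\sigma_0^2+(A-1)r_p\big)x-\sigma_0^2r_p=0 .
\]
\item[(iii)] If $p=\gamma$, $\beta>ps$ and $A<1$, then $\zeta=ps$ and $\cC^\star=(1-A)r_p$.
\item[(iv)] If $p=\gamma$, $\beta>ps$ and $A>1$, then $\zeta=\min\{\beta,(p+1)s\}$ and
\[
\cC^\star=\frac{A\,r_{p+1}\one\{\zeta=(p+1)s\}+\sigma_0^2\one\{\zeta=\beta\}}{A-1}.
\]
\end{itemize}
\end{corollary}

Since $p=\gamma$ forces $\beta\ge ps$, the only case omitted is the threshold $A=1$ between (iii) and (iv). For $\beta=0$ we are always in case (i), and we recover Theorem 3.1 of \cite{lu}.

Two phenomena have no counterpart at fixed noise. First, the exponent $\zeta$ never exceeds $(\lfloor\gamma\rfloor+1)s$, however small the noise is. Second, for integer $\gamma$ the exponent can depend on $\alpha$. Without noise, it jumps from $\gamma s$ to $(\gamma+1)s$ as $\alpha$ crosses $1/\gamma!$.

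\section{Calculation of $\cD^\star$}\label{sec:calc}

Let $\cV$ be the set of nonnegative sequences $v$ with $\sum_kN_kv_k/w_k\le1$. For a nonnegative sequence $v$, put
\[
H_v(\tau)=\sum_kN_k\frac{v_k\tau}{v_k+\tau}.
\]
This is the Bayes risk, in the sequence model, of the Gaussian prior with variance $v_k$ on degree $k$. The function $H_v(\tau)$ is non-decreasing in $\tau$, and $H_v(\tau)/\tau$ is non-increasing. Part (a) below is Pinsker's saddle point \cite{pinsker,tsybakov}. The results of this section are proved in Appendix \ref{app:calc}.

\begin{proposition}\label{prop:saddle}
The numbers $\kappa(\tau)$ and $\tau^\star$ exist and are unique. Moreover:
\begin{itemize}
\item[(a)] The sequence $v^\circ_k=\tau\ell_k/(1-\ell_k)$ has finite support and satisfies $\sum_kN_kv_k^\circ/w_k=1$. For all $v\in\cV$ and all real sequences $(l_k)$,
\begin{equation}\label{eq:saddle}
H_v(\tau)\le H_{v^\circ}(\tau)=\cD(\tau)=\kappa^2+\tau\cN_2\le\sup_k(1-l_k)^2w_k+\tau\sum_kN_kl_k^2 .
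\end{equation}
\item[(b)] The function $\cD$ is non-decreasing. The function $\cN_1=\cD(\tau)/\tau$ decreases from $\dim\cF(w)$ to $0$.
\item[(c)] With $m(x)=\sum_{k:w_k>0}N_k(1-xw_k^{-1/2})_+^2$, we have
\[
\cD^\star=\min_{x>0:\ m(x)<n}\ \frac{x^2+\sigma^2m(x)/n}{1-m(x)/n}.
\]
Also, $\cD^\star\ge w_k(1-n/N_k)$ for every $k$.
\end{itemize}
\end{proposition}

The classical value $\cD(\sigma^2/n)$ is the minimum of the numerator in (c) over all $x>0$. The denominator is the price of random sampling. The next lemma explains the role of $\Delta$.

\begin{lemma}\label{lem:stable}
For $0<u<1$, we have $\fn\big(\tau^\star/(1-u)\big)\le(1-u\Delta)n$ and $\fn\big((1-u)\tau^\star\big)\ge(1+u\Delta)n$.
\end{lemma}

In the polynomial regime only two degrees contribute. Write $h_k(\tau)=w_kN_k\tau/(w_k+N_k\tau)$.

\begin{lemma}\label{lem:blocks}
Let Assumption \ref{ass:kernel} hold and let $d\to\infty$.
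\begin{itemize}
\item[(a)] For fixed $k$, we have $N_k\sim d^k/k!$, $d^{ks}w_k\to r_k$ and $\sup_{j\ge k}w_j=O(d^{-ks})$.
\item[(b)] Fix $p$ with $a_p,a_{p+1}>0$. If $N_p\tau=O(w_p)$ and $w_{p+1}=o(N_{p+1}\tau)$, then $\cD(\tau)\sim w_{p+1}+h_p(\tau)$.
\end{itemize}
\end{lemma}

\begin{corollary}\label{cor:Dstar}
In each case of Corollary \ref{cor:poly}, $\cD^\star\sim\cC^\star d^{-\zeta}$. Here $n$ need not be an integer.
\end{corollary}

\begin{remark}\label{rem:gauss}
Take $\Phi(t)=e^t$, which gives a multiple of the Gaussian kernel, and let $d\le n\le e^{O(d)}$. The least $k$ with $N_k\ge2n$ is $O(\log n)$, because $N_k\ge\binom{d+k-1}{k}$. The proof of Lemma \ref{lem:blocks} gives $N_k\mu_k\ge2^{-k}a_k$, and $N_k\le(d+1)^k$. Since $\cD^\star\ge w_k/2$, we get $\log(1/\cD^\star)\le O(\log^2n)$. Thus \eqref{eq:range} holds for large $d$, even with exponentially many noiseless samples.
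\end{remark}

\section{The matching upper and lower bounds}\label{sec:bounds}

Let $v$ be a nonnegative sequence with finite support. Let $\phi(x)$ be the vector of all $Y_{k,j}(x)$ with $v_k>0$, and let $V$ be the diagonal matrix with the corresponding entries $v_k$. Then
\begin{equation}\label{eq:iso}
\E\,\phi(x)\phi(x)^\top=I,\qquad \phi(x)^\top V\phi(x)=\tr V\quad\text{for all }x .
\end{equation}
Give the coefficients of $f_\star$ the centred Gaussian prior with covariance $V$, and let the noise be Gaussian with variance $\nu>0$. The posterior covariance and the Bayes risk are
\[
\Sigma_n=\Big(V^{-1}+\nu^{-1}\sum_{i\le n}\phi(x_i)\phi(x_i)^\top\Big)^{-1},\qquad B_n(v,\nu)=\E\tr\Sigma_n .
\]
Both parts of Theorem \ref{thm:size} reduce to estimates of $B_n$. The geometric input is the following inequality.

\begin{proposition}\label{prop:L4}
There is a universal $c_0\in(0,1/2]$ with the following property. If $\|V\|\le1$ and $\tr V\le T$, then every function $g=b^\top V^{1/2}\phi$ with $|b|\le1$ satisfies
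\[
\|g\|_4^4\le4\,T\min\{T,e^d\}^{-c_0}.
\]
\end{proposition}

The trivial bound is $\|g\|_4^4\le\|g\|_\infty^2\|g\|_2^2\le T$. What matters is that the gain holds for arbitrary degrees. It is analogous to the exponentially small constant in the sharp Hausdorff--Young inequality on $\mathbb R^d$ \cite{beckner}. We use it to show that the posterior variance is nearly constant over the sphere.

Fix $\tau$, drop it from the notation, and set
\begin{equation}\label{eq:Lambda}
\Lambda=M^{c_0/20},\qquad \nu=\sigma^2+\cD/\Lambda^2,\qquad W=128\,\Lambda^{-12}\sqrt\rho\,\cD^2 .
\end{equation}

\begin{proposition}\label{prop:regular}
Suppose that $M$ exceeds a universal constant. Let $v$ have finite support, with $\max_kv_k\le\Lambda\tau$ and $H_v(\tau)\le\cD$. Let $0\le n\le2\fn$ and $B_n=B_n(v,\nu)$.
\begin{itemize}
\item[(a)] For every $x$, the variable $F=\phi(x)^\top\Sigma_n\phi(x)$ has mean $B_n$ and variance at most $W$. Moreover, $\PP(F\ge B_n+u)\le e^{-u^2/(2W)}$ for $u>0$.
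\item[(b)] With $\tau_n=(\nu+B_n)/(n+1)$, we have $|B_n-H_v(\tau_n)|\le\cD/\Lambda^2$.
\end{itemize}
\end{proposition}

Both propositions are proved in Appendix \ref{app:prior}. The second one caps the prior variances and adds a little noise. Each modification is harmless for one bound and has to be undone for the other.

For the upper bound, the cap is the difficulty. After about $\fn$ samples, the posterior variance may still be large on a random subspace. In Appendix \ref{app:upper} we show that the projection of $\phi(x)$ onto this subspace is short for nearly all $x$. It follows that $o(\fn)$ further samples remove the excess. For the lower bound, the added noise is the difficulty, and Appendix \ref{app:lower} removes it by a resolvent comparison.

\begin{proof}[Proof of Theorem \ref{thm:main}]
The two expressions for $\Delta$ agree by \eqref{eq:saddle}. Let $c_1\le1$ and $C_1$ be the constants of Theorem \ref{thm:size}. Take $c=c_1/2$ and $C$ large. The hypothesis then implies $M(\tau^\star)\ge4$ and $\omega(\tau^\star)\le1$.

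By Proposition \ref{prop:saddle}(b), each of $\cD,S,\cN_1,\fn,\rho,M,\omega$ stays within a factor $2$ of its value at $\tau^\star$ when $\tau\in[\tau^\star/2,2\tau^\star]$. Hence $\varepsilon_{c_1}(\tau)\le2\varepsilon$ on this interval. Put $\delta=2C_1\varepsilon$ and $u=2\delta/\Delta\le1/2$. Lemma \ref{lem:stable} gives
\[
(1+\delta)\,\fn\big(\tau^\star/(1-u)\big)\le n\le(1-\delta)\,\fn\big((1-u)\tau^\star\big).
\]
Theorem \ref{thm:size} and Proposition \ref{prop:saddle}(b) now yield
\[
(1-\delta)(1-u)\cD^\star\le\cR_n\le\frac{1+\delta}{1-u}\,\cD^\star.\qedhere
\]
\end{proof}

\section{When kernel regression and the Gaussian sequence model have equal Pinsker bounds}

Section 6 of \cite{lu} observes that, at fixed noise, the regression model has the Pinsker bound of the sequence model with $\tau=\sigma^2/n$. We can say exactly how far this extends. Set $\cD(0)=0$.

\begin{corollary}\label{cor:equal}
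Let Assumptions \ref{ass:kernel} and \ref{ass:poly} hold. If $\gamma+\beta<\lceil\gamma\rceil(s+1)$, then $\cR_n\sim\cD(\sigma^2/n)$. Otherwise $\limsup\cD(\sigma^2/n)/\cR_n<1$.
\end{corollary}

\begin{proof}
In the first case $p=\lfloor(\gamma+\beta)/(s+1)\rfloor<\gamma$. Lemma \ref{lem:blocks}(b) applies at $\tau=\sigma^2/n$ and gives the expression in Corollary \ref{cor:poly}(i).

In the second case $p=\lfloor\gamma\rfloor$. We bound $\cD(\sigma^2/n)$ by inequality \eqref{eq:filter} of Appendix \ref{app:calc}, with $q=\lceil\gamma\rceil$. If $\gamma$ is not an integer, then $\cR_n\sim w_q$ and $N_q\sigma^2/n=O(w_q)$. So $h_q(\sigma^2/n)/w_q$ stays away from $1$, and the other terms of \eqref{eq:filter} are $o(w_q)$.

If $\gamma=p$ and $\beta=ps$, then $\limsup d^{ps}\cD(\sigma^2/n)\le r_p\sigma_0^2/(Ar_p+\sigma_0^2)$. This is less than
\[
\cC^\star=\frac{r_p(\sigma_0^2+\cC^\star)}{Ar_p+\sigma_0^2+\cC^\star}.
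\]

If $\gamma=p$ and $\beta>ps$, then $\cD(\sigma^2/n)\le(1+o(1))(w_{p+1}+\sigma^2/A)$. For $A>1$, the risk $\cR_n$ is asymptotic to $A/(A-1)$ times this bound. For $A\le1$, we use that $\cR_n$ is non-increasing in $n$. It gives $\cR_n\ge(1+o(1))(A'w_{p+1}+\sigma^2)/(A'-1)$ for every $A'>1$, so the ratio tends to $0$.
\end{proof}

\section{Discussion}

Equation \eqref{eq:new} replaces Pinsker's formula once the risk is no longer negligible compared with the noise. In that regime its exactness is a large-dimensional effect. The next result, proved in Appendix \ref{app:lower}, shows that the term $e^d$ in $M$ cannot be replaced by a superexponential function of $d$.

\begin{proposition}\label{prop:sharp}
Fix $d\ge2$. Let $\sigma^2=1400\cdot2^d$, $w_k=\one\{k\le L\}$ and $n=N_{\le L}$. Then
\[
\liminf_{L\to\infty}\cR_n/\cD^\star\ge1+c\,32^{-d}.
\]
\end{proposition}

Some term like $\omega$ is also needed. If only $w_0$ is positive, $w_0\asymp\sigma^2/n$ and the noise is Gaussian, we face the bounded normal mean problem. There nonlinear estimators improve on linear ones by a constant factor \cite{donoho}.

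Several questions remain. We do not know whether the last term of $\varepsilon_c$, and with it condition \eqref{eq:range}, can be removed. At the threshold $A=1$, Theorem \ref{thm:size} locates the drop in the risk but does not describe its profile. The exponent $c$ given by our proof is very small. Finally, the optimal kernel is defined by a concave maximization that uses $w$ and $\sigma$, and we have not addressed adaptation or computation.

\begin{thebibliography}{99}
\bibitem{pinsker} M.~S. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. \emph{Problemy Peredachi Informatsii}, 16(2):52--68, 1980.
\bibitem{nussbaum} M. Nussbaum. Spline smoothing in regression models and asymptotic efficiency in $L_2$. \emph{Ann. Statist.}, 13:984--997, 1985.
\bibitem{efromovich} S. Efromovich. On nonparametric regression for iid observations in a general setting. \emph{Ann. Statist.}, 24:1126--1144, 1996.
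\bibitem{lu} W. Lu, J. Ding, H. Zhang and Q. Lin. On the Pinsker bound of inner product kernel regression in large dimensions. arXiv:2409.00915, 2024.
\bibitem{lu2023} W. Lu, H. Zhang, Y. Li, M. Xu and Q. Lin. Optimal rate of kernel regression in large dimensions. arXiv:2309.04268, 2023.
\bibitem{zhang} H. Zhang, Y. Li, W. Lu and Q. Lin. Optimal rates of kernel ridge regression under source condition in large dimensions. arXiv:2401.01270, 2024.
\bibitem{zhou} Y. Zhou, Y. Li, Y. Cheng and Q. Lin. Large dimensional kernel ridge regression: extending to product kernels. arXiv:2605.14524, 2026.
\bibitem{lu2026} W. Lu, Q. Lin, Y. Xia and D. Huang. Learning curves and prediction persistence to under-regularization of spectral algorithms in large dimensions. arXiv:2604.23212, 2026.
\bibitem{pathak} R. Pathak, M.~J. Wainwright and L. Xiao. Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. \emph{Ann. Statist.}, 52, 2024.
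\bibitem{ayme} A. Ayme and B. Loureiro. Breaking the curse of dimensionality for linear rules: optimal predictors over the ellipsoid. arXiv:2509.21174, 2025.
\bibitem{mourtada} J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. \emph{Ann. Statist.}, 50, 2022.
\bibitem{dicker} L.~H. Dicker. Ridge regression and asymptotic minimax estimation over spheres of growing dimension. \emph{Bernoulli}, 22:1--37, 2016.
\bibitem{sollich} P. Sollich. Learning curves for Gaussian processes. \emph{Advances in Neural Information Processing Systems}, 11, 1998.
\bibitem{cheng} C. Cheng and A. Montanari. Dimension free ridge regression. arXiv:2210.08571, 2022.
\bibitem{saeed} T. Misiakiewicz and B. Saeed. A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938, 2024.
\bibitem{xiao} L. Xiao, H. Hu, T. Misiakiewicz, Y.~M. Lu and J. Pennington. Precise learning curves and higher-order scaling limits for dot product kernel regression. arXiv:2205.14846, 2022.
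\bibitem{misiakiewicz} T. Misiakiewicz. Spectrum of inner-product kernel matrices in the polynomial regime and multiple descent phenomenon in kernel ridge regression. arXiv:2204.10425, 2022.
\bibitem{hu} H. Hu and Y.~M. Lu. Sharp asymptotics of kernel ridge regression beyond the linear regime. arXiv:2205.06798, 2022.
\bibitem{ghorbani} B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari. Linearized two-layers neural networks in high dimension. \emph{Ann. Statist.}, 49:1029--1054, 2021.
\bibitem{daixu} F. Dai and Y. Xu. \emph{Approximation Theory and Harmonic Analysis on Spheres and Balls}. Springer, 2013.
\bibitem{tsybakov} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{beckner} W. Beckner. Inequalities in Fourier analysis. \emph{Ann. of Math.}, 102:159--182, 1975.
\bibitem{donoho} D.~L. Donoho, R.~C. Liu and B. MacGibbon. Minimax risk over hyperrectangles, and implications. \emph{Ann. Statist.}, 18:1416--1437, 1990.
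\bibitem{szego} G. Szeg\H{o}. \emph{Orthogonal Polynomials}. American Mathematical Society, 4th edition, 1975.
\bibitem{maurer} A. Maurer. A bound on the deviation probability for sums of non-negative random variables. \emph{J. Inequal. Pure Appl. Math.}, 4, 2003.
\bibitem{baizhou} Z. Bai and W. Zhou. Large sample covariance matrices without independence structures in columns. \emph{Statist. Sinica}, 18:425--442, 2008.
\end{thebibliography}

\appendix

\section{Notation Table}

\begin{center}
\begin{tabular}{lll}
\toprule
Symbol & Meaning & Defined in\\
\midrule
$\kappa,\ell_k,\cN_1,\cN_2$ & Pinsker's threshold, filter and degrees of freedom & Definition \ref{def:quantities}\\
$\cD,S,\fn,\rho$ & Pinsker's function, total noise, sample size, $\cD/S$ & Definition \ref{def:quantities}\\
$M,\omega,\varepsilon_c$ & error parameters & Definition \ref{def:quantities}\\
$\cV,H_v,v^\circ$ & priors and Bayes risk in the sequence model & Section \ref{sec:calc}\\
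$\phi,V,\Sigma_n,B_n$ & features, prior and posterior covariance, Bayes risk & Section \ref{sec:bounds}\\
$\Lambda,\nu,W$ & cap, inflated noise, variance bound & \eqref{eq:Lambda}\\
\bottomrule
\end{tabular}
\end{center}

We often use the identities $\fn\tau=S$, $\cN_1=\rho\fn$ and $\rho M=\min\{\cN_1,e^d\}$.

\section{Proof of results in Section \ref{sec:calc} and of the corollaries}\label{app:calc}

\subsection{Proof of Proposition \ref{prop:saddle}}

Equation \eqref{eq:kappa} says that $\sum_kN_kw_k^{-1/2}(\kappa^{-1}-w_k^{-1/2})_+=1/\tau$. The sum has finitely many nonzero terms because $w_k\to0$. It decreases continuously and strictly from $\infty$ to $0$ as $\kappa$ runs over $(0,\sqrt{\bar w}\,]$. So $\kappa(\tau)$ is unique, and it increases continuously from $0$ to $\sqrt{\bar w}$. Consequently $\cN_1$ decreases continuously and strictly from $\dim\cF(w)$ to $0$. Hence $\tau^\star$ exists and is unique.

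If $\ell_k>0$, then $1-\ell_k=\kappa w_k^{-1/2}$. So \eqref{eq:kappa} gives both $\sum_kN_kv_k^\circ/w_k=1$ and
\begin{equation}\label{eq:bias}
\tau\sum_kN_k\ell_k(1-\ell_k)=\kappa^2 .
\end{equation}
Since $v_k^\circ/(v_k^\circ+\tau)=\ell_k$, the equalities in \eqref{eq:saddle} follow. Next, $v_k\tau/(v_k+\tau)=\min_l\{(1-l)^2v_k+l^2\tau\}$. Hence, for $v\in\cV$ and every $(l_k)$,
\[
H_v(\tau)\le\sup_k(1-l_k)^2w_k+\tau\sum_kN_kl_k^2 .
\]
Taking $l=\ell$ gives the first inequality in \eqref{eq:saddle}, and taking $v=v^\circ$ gives the last. In particular, $\cD=\max_{v\in\cV}H_v$ is non-decreasing. This proves (a) and (b).

For (c), apply \eqref{eq:saddle} at $\tau^\star$ with $l_k=(1-xw_k^{-1/2})_+$. This gives $\cD^\star\le x^2+(\sigma^2+\cD^\star)m(x)/n$. Equality holds at $x=\kappa(\tau^\star)$, where $m(x)=\cN_2<\cN_1\le n$. The formula follows. Finally, the prior supported on degree $k$ gives $\cD^\star\ge h_k(\tau^\star)\ge h_k(\cD^\star/n)$. As $\cD^\star>0$, this rearranges to $\cD^\star\ge w_k(1-n/N_k)$. \qed

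\subsection{Proof of Lemma \ref{lem:stable}}

Let $\kappa,\ell,\cN_1,\cN_2,v^\circ$ refer to $\tau^\star$, and note that $(\sigma^2+\kappa^2)/\tau^\star=n\Delta=n-\cN_2$. The last inequality in \eqref{eq:saddle}, applied at $\tau^\star/(1-u)$ with the filter $\ell$, gives
\[
\fn\big(\tau^\star/(1-u)\big)\le(1-u)\frac{\sigma^2+\kappa^2}{\tau^\star}+\cN_2=(1-u\Delta)n .
\]
The first inequality, applied at $(1-u)\tau^\star$ with the prior $v^\circ$, gives
\[
\fn\big((1-u)\tau^\star\big)\ge\frac{(1+u)\sigma^2}{\tau^\star}+\sum_k\frac{N_k\ell_k}{1-u(1-\ell_k)}
\ge n+u\Big(\frac{\sigma^2}{\tau^\star}+\sum_kN_k\ell_k(1-\ell_k)\Big).
\]
By \eqref{eq:bias}, the right side equals $(1+u\Delta)n$. \qed

\subsection{Proof of Lemma \ref{lem:blocks}}

Part (a) is known \cite{ghorbani,lu}; here is a short proof under our assumptions. The recurrence
\[
tG_k=\frac{k+d-1}{2k+d-1}G_{k+1}+\frac{k}{2k+d-1}G_{k-1}
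\]
shows that $t^j=\sum_k\pi_{jk}G_k(t)$ for a probability vector $(\pi_{jk})_k$. It also shows that $\pi_{jj}\ge2^{-j}$ and that $\pi_{jj}\to1$ as $d\to\infty$. By dominated convergence, $N_k\mu_k=\sum_ja_j\pi_{jk}\to a_k$. Moreover $\sum_kN_k\mu_k=\Phi(1)$, so $\mu_j\le\Phi(1)/N_k$ for $j\ge k$. The formula for $N_{\le k}$ gives $N_k\sim d^k/k!$, and (a) follows.

For (b), take in \eqref{eq:saddle} the filter with $l_k=1$ for $k<q$, $l_q=w_q/(w_q+N_q\tau)$ and $l_k=0$ for $k>q$. With $N_{\le-1}=0$, this gives
\begin{equation}\label{eq:filter}
\cD(\tau)\le\sup_{k>q}w_k+h_q(\tau)+\tau N_{\le q-1}.
\end{equation}
For $q=p$ this is the required upper bound, because $h_p(\tau)\asymp N_p\tau$.

For the lower bound, use the prior with $N_pv_p=uw_p$, $N_{p+1}v_{p+1}=(1-u)w_{p+1}$ and no other degrees. Passing to a subsequence, assume that $N_p\tau/w_p$ converges. If the limit is $0$, take $u=(N_p\tau/w_p)^{1/2}$. The two terms of $H_v(\tau)$ are then asymptotic to $h_p(\tau)$ and $w_{p+1}$. If the limit is positive, then $w_{p+1}=o(h_p(\tau))$, and we take $u=1$. \qed

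\subsection{Proof of Corollary \ref{cor:Dstar}}

We check the hypotheses of Lemma \ref{lem:blocks}(b) at $\tau^\star=(\sigma^2+\cD^\star)/n$. The definition of $p$ gives $N_p=O(n)$ and $N_p\sigma^2/n=O(w_p)$. Then \eqref{eq:filter} with $q=p$ gives $\cD^\star\le O(w_p)+o(\cD^\star)$. Hence $\cD^\star=O(w_p)$ and $N_p\tau^\star=O(w_p)$.

If $\gamma+\beta<(p+1)(s+1)$, then $w_{p+1}=o(N_{p+1}\sigma^2/n)$. Otherwise $p=\lfloor\gamma\rfloor$, so $n=o(N_{p+1})$, and Proposition \ref{prop:saddle}(c) gives $\cD^\star\ge(1-o(1))w_{p+1}$. In both cases $w_{p+1}=o(N_{p+1}\tau^\star)$. Therefore
\begin{equation}\label{eq:two}
\cD^\star\sim w_{p+1}+h_p\Big(\frac{\sigma^2+\cD^\star}{n}\Big).
\end{equation}

If $p<\gamma$, then $0\le h_p(\tau^\star)-h_p(\sigma^2/n)\le N_p\cD^\star/n=o(\cD^\star)$. So $\cD^\star\sim w_{p+1}+h_p(\sigma^2/n)$, which is (i).

If $p=\gamma$, then $n/N_p\to A$. Let $z=\lim\sigma^2/w_p$. By \eqref{eq:two}, each limit point $y$ of the bounded sequence $\cD^\star/w_p$ satisfies $y=(z+y)/(A+z+y)$. That is,
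\[
y^2+(z+A-1)y-z=0.
\]
If $\beta=ps$, then $z=\sigma_0^2/r_p>0$ and the nonnegative root is unique, which gives (ii). If $\beta>ps$, then $z=0$ and $y\in\{0,1-A\}$. For $A<1$, the bound $\cD^\star\ge w_p(1-n/N_p)$ excludes $y=0$, which gives (iii). For $A>1$ we have $y=0$, and \eqref{eq:two} becomes $\cD^\star\sim w_{p+1}+(\sigma^2+\cD^\star)/A$. This gives (iv). \qed

\subsection{Proof of Corollaries \ref{cor:fixed} and \ref{cor:poly}}

For Corollary \ref{cor:fixed}, let $d=d(n)$ be any sequence. Since $\sum_kN_k\mu_k=\Phi(1)$, the filter $l_k=\one\{\mu_k>\Phi(1)/\sqrt n\}$ in \eqref{eq:saddle} gives
\[
\cD^\star\le R\big(\Phi(1)/\sqrt n\big)^s+(\sigma^2+\cD^\star)/\sqrt n .
\]
So $\cD^\star\to0$. At $\tau^\star$ it follows that $\rho\to0$, $M\to\infty$, $\Delta\to1$ and $\bar w/S=O(1)$. Also $\tau^\star\sim\sigma^2/n$, so $\cD^\star\sim\cD(\sigma^2/n)$ by Proposition \ref{prop:saddle}(b).

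It remains to see that $\omega\to0$. Along a subsequence with $d\to\infty$, this follows from $w_0\ge Ra_0^s$. Along a subsequence with constant $d$, we have $\cN_1\to\dim\cF(w)$, which is infinite because $\Phi$ is not a polynomial. Theorem \ref{thm:main} now applies.

For Corollary \ref{cor:poly}, fix $t\ne1$ close to $1$, and define $\tau(t)$ by $\fn(\tau(t))=tn$. By Corollary \ref{cor:Dstar}, $\cD(\tau(t))\sim\cC^\star_td^{-\zeta}$, where $\cC^\star_t$ is the constant with $t\alpha$ in place of $\alpha$. At $\tau(t)$ we have $M=tn$ for large $d$, $\omega\le1/d+\tau(t)/w_0\to0$ and $\bar w/S=O(d^\zeta)$. Hence $\varepsilon_c(\tau(t))\to0$. Theorem \ref{thm:size} gives $\limsup d^\zeta\cR_n\le\cC^\star_t$ if $t<1$, and $\liminf d^\zeta\cR_n\ge\cC^\star_t$ if $t>1$. In all four cases $\cC_t^\star$ is continuous at $t=1$. \qed

\section{Proof of results in Section \ref{sec:bounds}}\label{app:prior}

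\subsection{A bound for Gegenbauer polynomials}

The last step of the following proof is Sonin's energy method; see \cite[Chapter 7]{szego}.

\begin{lemma}\label{lem:gegen}
Let $k\ge1$ and $\lambda=k(k+d-1)$. Define $t_0\in(0,1)$ by $t_0^{-2}=1+(d-1)^2/(4\lambda)$. Then
\[
|G_k(t)|\le\sqrt2\,\max\{|t|,t_0\}^{\lambda/d},\qquad -1\le t\le1 .
\]
\end{lemma}

\begin{proof}
By parity, assume $t\ge0$. The function $u(\vartheta)=G_k(\cos\vartheta)$ satisfies
\[
u''+(d-1)\cot\vartheta\,u'+\lambda u=0,\qquad u(0)=1,\quad u'(0)=0,
\]
and $G_k'(1)=\lambda/d$. Put $\vartheta_0=\arccos t_0$, so that $(d-1)\cot\vartheta_0=2\sqrt\lambda$.

While $u>0$, the function $h=-u'/u$ satisfies $h'=\lambda+h^2-(d-1)h\cot\vartheta$, with $h(0)=0$. While $h\le\sqrt\lambda$, we have $u\ge e^{-\sqrt\lambda\vartheta}>0$. If $h$ first reached $\sqrt\lambda$ at some $\vartheta<\vartheta_0$, the equation would give $h'(\vartheta)<0$, which is impossible. Thus $u>0$ and $h\le\sqrt\lambda$ on $[0,\vartheta_0]$.

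The zeros $z_j$ of $G_k$ lie in $(-1,1)$ and are symmetric, so they lie in $(-t_0,t_0)$. For $t\in[t_0,1]$,
\[
\frac{tG_k'(t)}{G_k(t)}=\sum_j\frac{t^2}{t^2-z_j^2}\ge\sum_j\frac1{1-z_j^2}=G_k'(1)=\frac\lambda d .
\]
Integration gives $0<G_k(t)\le t^{\lambda/d}$ on $[t_0,1]$. The display also shows that $h(\vartheta_0)\ge0$.

Finally, $u^2+u'^2/\lambda$ has derivative $-2(d-1)\cot\vartheta\,u'^2/\lambda\le0$ on $(0,\pi/2]$. So for $\vartheta\in[\vartheta_0,\pi/2]$,
\[
u(\vartheta)^2\le u(\vartheta_0)^2\big(1+h(\vartheta_0)^2/\lambda\big)\le2t_0^{2\lambda/d}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:L4}}

By \eqref{eq:iso}, $\|g\|_2\le1$ and $\|g\|_\infty^2\le T$. This settles the case $T\le1$. Let $T>1$ and $m=\min\{\log T,d\}$. Call a degree $k$ \emph{low} if $N_{\le k}\le Te^{-m/2}$, and \emph{high} otherwise. Degree $0$ is low. Split $g^2=g_{\rm low}+g_{\rm high}$ accordingly.

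\paragraph*{Low degrees}
The projection onto the low degrees has a kernel bounded by $Te^{-m/2}$. Hence
\[
\|g_{\rm low}\|_2^2=\langle g^2,g_{\rm low}\rangle\le Te^{-m/2}\|g^2\|_1^2\le Te^{-m/2}.
\]

\paragraph*{High degrees}
Let $\psi=V^{1/2}\phi$ and $K(x,x')=\psi(x)^\top\psi(x')$. Since $g^2=\langle b\otimes b,\psi\otimes\psi\rangle$, every $f\in L^2$ satisfies
\[
\langle g^2,f\rangle^2\le\big|\E\,f(x)\,\psi(x)\otimes\psi(x)\big|^2=\E\big[f(x)f(x')K(x,x')^2\big]=\sum_k\chi_k\|\mathrm P_kf\|_2^2 .
\]
Here $\chi_k=\E[K(x,x')^2G_k(\langle x,x'\rangle)]$, by the Funk--Hecke formula. Taking $f=g_{\rm high}$ gives $\|g_{\rm high}\|_2^2\le\sup_{k\text{ high}}\chi_k$.

The variable $1-\langle x,x'\rangle^2$ has the $\mathrm{Beta}(d/2,1/2)$ law. Rescaling the beta integral gives $\PP(|\langle x,x'\rangle|>t)\le(1-t^2)^{d/2}$. Put
\[
y=\frac2d(\log T+m),\qquad t_1^2=1-e^{-y},
\]
so that $\PP(|\langle x,x'\rangle|>t_1)\le e^{-m}/T$. We have $|K|\le T$ and $\E K^2=\tr V^2\le T$. Lemma \ref{lem:gegen} therefore gives
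\begin{equation}\label{eq:chi}
\chi_k\le Te^{-m}+\sqrt2\,T\max\{t_0,t_1\}^{\lambda/d}.
\end{equation}
We claim that, for every high $k$,
\begin{equation}\label{eq:claim}
\frac\lambda d\log t_i^{-2}\ge cm,\qquad i=0,1 .
\end{equation}
Note that $t_1^{-2}=1+1/(e^y-1)$. Since $k$ is high and $m\le\log T$,
\begin{equation}\label{eq:high}
m\le2\log N_{\le k},\qquad \log T+m\le\log N_{\le k}+3m/2 .
\end{equation}

\emph{Case $k\le d$.} Put $\varkappa=k\log(1+d/k)$, so that $\varkappa\ge k\log2$. From $N_{\le k}\le2(e(d+k)/k)^k$ we get $\log N_{\le k}\le4\varkappa$. By \eqref{eq:high} and the inequality $\log(1+x)\le\sqrt x$,
\[
m\le8\varkappa,\qquad y\le32\varkappa/d\le32\sqrt{k/d}\le32 .
\]
Hence $e^y-1\le C\sqrt{k/d}$. Also $t_0^{-2}\ge1+d/(32k)$. So $t_i^{-2}\ge1+c\sqrt{d/k}$ for both $i$, with $c\le1$. By concavity of the logarithm,
\[
\log t_i^{-2}\ge c\log\big(1+\sqrt{d/k}\big)\ge\frac c2\log(1+d/k).
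\]
As $\lambda/d\ge k$ and $\varkappa\ge m/8$, this proves \eqref{eq:claim}.

\emph{Case $k>d$.} Now $N_{\le k}\le2(2ek/d)^d$. By \eqref{eq:high} and $m\le d$, we get $e^y\le C(k/d)^2$. Also $t_0^{-2}\ge1+d^2/(32k^2)$. So $\log t_i^{-2}\ge c(d/k)^2$ for both $i$. As $\lambda/d\ge k^2/d$, the left side of \eqref{eq:claim} is at least $cd\ge cm$.

Combining the low degrees with \eqref{eq:chi} and \eqref{eq:claim}, we obtain a universal $c_0\le1/2$ such that
\[
\|g\|_4^4\le T\big(e^{-m/2}+e^{-m}+\sqrt2e^{-c_0m}\big)\le4Te^{-c_0m}.
\]
This is the assertion. \qed

\subsection{Proof of Proposition \ref{prop:regular}}

We use the bounds
\[
\tr V\le(1+\Lambda)H_v(\tau)\le2\Lambda\cD,\qquad \nu\ge S/\Lambda^2,\qquad \fn\ge M\ge\Lambda^{40}.
\]
Write $\phi_i=\phi(x_i)$. Let $\Sigma^{(i)}$ be the posterior covariance with the $i$-th point omitted. The Sherman--Morrison formula gives
\begin{equation}\label{eq:SM}
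\Sigma^{(i)}-\Sigma_n=\frac{\Sigma^{(i)}\phi_i\phi_i^\top\Sigma^{(i)}}{\nu+\phi_i^\top\Sigma^{(i)}\phi_i},\qquad
\nu^{-1}\Sigma_n\phi_i=\frac{\Sigma^{(i)}\phi_i}{\nu+\phi_i^\top\Sigma^{(i)}\phi_i}.
\end{equation}

\paragraph*{Part (a)}
The variable $F$ is unchanged if $x$ and all design points are rotated together. So its law does not depend on $x$. Averaging over $x$ gives $\E F=B_n$.

Put $\xi_i=\phi(x)^\top\Sigma^{(i)}\phi(x)-F$. By \eqref{eq:SM}, $0\le\xi_i\le g(x_i)^2/\nu$, where
\[
g=b^\top V^{1/2}\phi,\qquad b=V^{-1/2}\Sigma^{(i)}\phi(x).
\]
The vector $b$ does not depend on $x_i$. Since $\Sigma^{(i)}\preceq V$, it satisfies $|b|^2\le\phi(x)^\top\Sigma^{(i)}\phi(x)\le\tr V$. Apply Proposition \ref{prop:L4} to $V/(2\Lambda\tau)$ with $T=\cN_1$. It gives
\[
\|g\|_4^4\le16\Lambda^2\tau\cD\,(\rho M)^{-c_0}(2\Lambda\cD)^2 .
\]
If $\E_{x_i}$ integrates over $x_i$ only, then
\[
n\,\E_{x_i}\xi_i^2\le2\fn\,\frac{\Lambda^4}{S^2}\,\|g\|_4^4\le128\,\Lambda^8M^{-c_0}\rho^{1-c_0}\cD^2\le W .
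\]

Let $\E_i$ denote conditional expectation given $x_1,\ldots,x_i$. Since $F+\xi_i$ does not depend on $x_i$, the martingale differences of $F$ are
\[
\E_iF-\E_{i-1}F=\E_{i-1}Z_i-Z_i,\qquad Z_i:=\E_i\xi_i\ge0,\qquad \E_{i-1}Z_i^2\le W/n .
\]
This proves $\Var F\le W$. For the tail we argue as in \cite{maurer}. The inequality $e^{-z}\le1-z+z^2/2$ for $z\ge0$ gives
\[
\E_{i-1}\exp\{t(\E_{i-1}Z_i-Z_i)\}\le e^{t^2W/(2n)},\qquad t\ge0 .
\]
Hence $\E e^{t(F-B_n)}\le e^{t^2W/2}$, and Markov's inequality completes (a).

\paragraph*{Part (b)}
We use the leave-one-out computation familiar from sample covariance matrices \cite{baizhou}. Let $Q=(V^{-1}+\tau_n^{-1}I)^{-1}$. Then $\tr Q=H_v(\tau_n)$ and $V^{-1}Q+Q/\tau_n=I$. Start from
\[
I=\Sigma_{n+1}V^{-1}+\nu^{-1}\sum_{i\le n+1}\Sigma_{n+1}\phi_i\phi_i^\top .
\]
Multiply on the right by $Q$, take the expected trace, and use \eqref{eq:SM} for $n+1$ points. With $\phi=\phi_{n+1}$ and $F=\phi^\top\Sigma_n\phi$, exchangeability gives
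\[
\tr Q=\E\tr(\Sigma_{n+1}V^{-1}Q)+\E\Big[\frac{\phi^\top Q\Sigma_n\phi}{\tau_n}\cdot\frac{\nu+B_n}{\nu+F}\Big].
\]
Since $\E\,\phi^\top Q\Sigma_n\phi=\E\tr(\Sigma_nQ)$, this becomes
\[
H_v(\tau_n)-B_n=-\E\tr\big((\Sigma_n-\Sigma_{n+1})V^{-1}Q\big)+\E\Big[\frac{\phi^\top Q\Sigma_n\phi}{\tau_n}\cdot\frac{B_n-F}{\nu+F}\Big].
\]
The matrices $V^{-1}Q$ and $Q/\tau_n$ are diagonal, with entries in $[0,1]$. So the first term is at most
\[
\E|\Sigma_n\phi|^2/\nu\le\|V\|\tr V/\nu\le2\Lambda^4\cD/\fn
\]
in absolute value. By the Cauchy--Schwarz inequality, $\Sigma_n\preceq V$ and \eqref{eq:iso}, we have $|\phi^\top Q\Sigma_n\phi|/\tau_n\le\tr V$. By (a), the second term is therefore at most $\tr V\cdot\sqrt W/\nu\le24\cD/\Lambda^3$ in absolute value. For large $M$, the two bounds sum to less than $\cD/\Lambda^2$. \qed

\section{Proof of upper bound in Theorem \ref{thm:size}}\label{app:upper}

In this appendix and the next, we prove Theorem \ref{thm:size} with $c=c_0/80$. By choosing $C$ large, we may assume that $M$ and $1/\omega$ exceed any given universal constant.

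\subsection{Reduction to Gaussian priors}

The next lemma is a rotation-invariant form of the upper bound in \cite{pathak}.

\begin{lemma}\label{lem:krr}
Let $\nu>0$ and $\nu\ge\sigma^2$. There is an inner product kernel $K^\dagger$ such that the estimator
\[
\hat f(x)=K^\dagger(x,X)\big(K^\dagger(X,X)+\nu I\big)^{-1}(y_1,\ldots,y_n)^\top
\]
has risk at most $\sup_vB_n(v,\nu)$ for every $f_\star\in\cF(w)$. The supremum is over finitely supported $v\in\cV$.
\end{lemma}

\begin{proof}
Give $\cV$ the metric $\sum_kN_k|v_k-v'_k|$. Since $\sum_{k>L}N_kv_k\le\sup_{k>L}w_k\to0$, the convex set $\cV$ is compact, and its finitely supported elements are dense. The kernel $K_v(x,x')=\sum_kv_kN_kG_k(\langle x,x'\rangle)$ depends continuously on $v$ in the uniform norm.

Let $x_0$ be a further uniform point. For bounded weights $b_i=b_i(x_0,X)$, $1\le i\le n$, put $b_0=-1$ and
\[
\mathcal L(b,v)=\E\Big[\sum_{i,j=0}^nb_ib_jK_v(x_i,x_j)+\nu\sum_{i=1}^nb_i^2\Big].
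\]
This is affine in $v$. It is minimized by $b^v=(K_v(X,X)+\nu I)^{-1}K_v(X,x_0)$, which is continuous in $v$ in the uniform norm. For finitely supported $v$, the minimum $B(v)$ equals $B_n(v,\nu)$. So $B$ attains its maximum at some $v^\dagger\in\cV$, and $B(v^\dagger)$ is the supremum in the statement.

For $v\in\cV$ and $0<t<1$, put $v(t)=(1-t)v^\dagger+tv$. Then
\[
B(v^\dagger)\ge B(v(t))\ge(1-t)B(v^\dagger)+t\,\mathcal L(b^{v(t)},v).
\]
Rearranging and letting $t\to0$ gives $\mathcal L(b^{v^\dagger},v)\le B(v^\dagger)$.

Take $K^\dagger=K_{v^\dagger}$ and $b=b^{v^\dagger}$. The risk of $\hat f$ is at most
\[
\E\Big(\sum_{i=0}^nb_if_\star(x_i)\Big)^2+\nu\,\E\sum_{i=1}^nb_i^2.
\]
Apply an independent Haar orthogonal matrix $U$ to $x_0,\ldots,x_n$. This changes neither their law nor the weights $b$. By Schur orthogonality, $\E_Uf_\star(Ux)f_\star(Ux')=K_v(x,x')$, where $v_k=\|\mathrm P_kf_\star\|_2^2/N_k$. This $v$ lies in $\cV$. So the risk is at most $\mathcal L(b^{v^\dagger},v)\le B(v^\dagger)$.
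\end{proof}

Let $\Lambda,\nu,W$ be as in \eqref{eq:Lambda}, and set
\[
\eta=\Lambda^{-1/4}=M^{-c_0/80},\qquad n_1=\lceil(1+\eta)\fn\rceil,\qquad n_2=\lceil\eta\fn\rceil .
\]
We may assume that $\eta<1/96$, $n_1\le2\fn$ and $n_1+n_2\le(1+3\eta)\fn$. The Bayes risk is non-increasing in the sample size. By Lemma \ref{lem:krr}, it therefore suffices to prove that every finitely supported $v\in\cV$ satisfies
\begin{equation}\label{eq:goal}
B_{n_1+n_2}(v,\nu)\le\cD\Big(1+3\eta+\frac{4\bar w}{S}e^{-1/\eta}\Big).
\end{equation}
Fix such a $v\ne0$, and note that $\tr V\le\bar w$.

\subsection{The first $n_1$ samples}

Define $\tilde v$ by $\tilde V^{-1}=V^{-1}+(\Lambda\tau)^{-1}I$. Then $\tilde v_k\le\Lambda\tau$ and $H_{\tilde v}(\tau)\le H_v(\tau)\le\cD$. So Proposition \ref{prop:regular} applies to $\tilde v$. The posterior covariance of this prior after $n_1$ points is
\[
\tilde\Sigma=\big(\Sigma_{n_1}^{-1}+(\Lambda\tau)^{-1}I\big)^{-1}.
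\]
Let $\tilde B=\E\tr\tilde\Sigma$ and $\tilde\tau=(\nu+\tilde B)/(n_1+1)$. If $\tilde\tau>\tau$, then $H_{\tilde v}(\tilde\tau)\le(\tilde\tau/\tau)\cD$, and Proposition \ref{prop:regular}(b) gives
\[
(n_1+1)\tilde\tau\le\sigma^2+2\cD/\Lambda^2+(\tilde\tau/\tau)\cD\le(1+2\Lambda^{-2})\,\fn\,\tilde\tau .
\]
This contradicts the choice of $n_1$. Hence $\tilde\tau\le\tau$, and so $\tilde B\le(1+\Lambda^{-2})\cD$.

Let $\Pi$ be the spectral projection of $\Sigma_{n_1}$ onto its eigenvalues greater than $\eta\Lambda\tau$. An eigenvalue $z$ of $\Sigma_{n_1}$ corresponds to the eigenvalue $z/(1+z/(\Lambda\tau))$ of $\tilde\Sigma$. Therefore
\begin{equation}\label{eq:split}
\E\tr\big((I-\Pi)\Sigma_{n_1}\big)\le(1+\eta)\tilde B\le(1+2\eta)\cD,\qquad \Pi\preceq\frac{2}{\eta\Lambda\tau}\tilde\Sigma .
\end{equation}
Let $\mathcal G=\{x:\phi(x)^\top\tilde\Sigma\phi(x)\le3\cD\}$. Like $\Pi$, this set depends only on the first $n_1$ points. By \eqref{eq:split},
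\begin{equation}\label{eq:short}
|\Pi\phi(x)|^2\le J:=6\eta^3\rho\,\fn\qquad\text{for }x\in\mathcal G .
\end{equation}
By Proposition \ref{prop:regular}(a), every fixed $x$ satisfies
\begin{equation}\label{eq:bad}
\PP(x\notin\mathcal G)\le\exp\Big(-\frac{\Lambda^{12}}{256\sqrt\rho}\Big)\le\exp\Big(-\frac1{\eta\sqrt\rho}\Big)\le\rho\,e^{-1/\eta}.
\end{equation}
The last step uses $e^{-2(z-1)}\le z^{-2}$ at $z=\rho^{-1/2}\ge1$.

\subsection{The remaining $n_2$ samples}

For $m\ge n_1$, put $u_m=\E\tr(\Pi\Sigma_m)$. This sequence is non-increasing and at most $\bar w$. Since $\Sigma_m\preceq\Sigma_{n_1}$, \eqref{eq:split} gives
\begin{equation}\label{eq:Bm}
B_m(v,\nu)\le(1+2\eta)\cD+u_m .
\end{equation}
So \eqref{eq:goal} follows if $u_{n_1+n_2}\le u^*:=\eta\cD+4\rho\bar we^{-1/\eta}$. Suppose, to the contrary, that $u_m>u^*$ for all $n_1\le m\le n_1+n_2$.

Write $\phi=\phi(x_{m+1})$ and $F=\phi^\top\Sigma_m\phi$. Then $F\le\bar w$. By \eqref{eq:iso}, \eqref{eq:SM} and \eqref{eq:Bm},
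\[
u_m=\E\,\phi^\top\Pi\Sigma_m\phi=\E\,\phi^\top\Pi\Sigma_m\Pi\phi,\qquad
u_m-u_{m+1}=\E\frac{|\Pi\Sigma_m\phi|^2}{\nu+F},\qquad \E(\nu+F)\le2S+u_m .
\]
If $x_{m+1}\in\mathcal G$, we bound $\phi^\top\Pi\Sigma_m\phi$ by $\sqrt J\,|\Pi\Sigma_m\phi|$, using \eqref{eq:short}. Otherwise we bound it by $(\bar w\,\phi^\top\Pi\Sigma_m\Pi\phi)^{1/2}$. The Cauchy--Schwarz inequality and \eqref{eq:bad} give
\[
u_m\le\sqrt{J(u_m-u_{m+1})(2S+u_m)}+\sqrt{u_m\,\bar w\rho e^{-1/\eta}} .
\]
The last term is at most $u_m/2$, because $u_m>u^*$. Hence
\[
u_m-u_{m+1}\ge\frac{u_m^2}{4J(2S+u_m)} .
\]
The function $\Psi(u)=\log u-2S/u$ is increasing and concave, with $\Psi'(u)=(2S+u)/u^2$. So $\Psi(u_m)-\Psi(u_{m+1})\ge1/(4J)$. Summing over $n_1\le m<n_1+n_2$ gives
\[
\frac1{24\eta^2\rho}\le\frac{n_2}{4J}\le\log\frac{\bar w}{u^*}+\frac{2S}{u^*}\le\log\frac1\rho+\frac1\eta+\frac2{\eta\rho}\le\frac4{\eta\rho}.
\]
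This contradicts $\eta<1/96$. Thus \eqref{eq:goal} holds, and part (i) is proved. \qed

\section{Proof of lower bound in Theorem \ref{thm:size}}\label{app:lower}

Throughout this appendix the noise is Gaussian with variance $\sigma^2$. To include $\sigma=0$, let $Z$ be the matrix with rows $\phi(x_i)^\top V^{1/2}$. For any noise variance $a\ge0$, the posterior is Gaussian with covariance
\begin{equation}\label{eq:post}
V^{1/2}\psi_a(Z^\top Z)V^{1/2},\qquad\text{where }\psi_a(0)=1\text{ and }\psi_a(z)=\frac a{a+z}\text{ for }z>0 .
\end{equation}
Its expected trace is $B_n(v,a)$.

\subsection{Restricting a Gaussian prior to the ellipsoid}

The usual argument \cite{tsybakov,lu} subtracts a remainder proportional to $\bar w$, which can exceed the risk in our setting. We need a multiplicative version.

\begin{lemma}\label{lem:restrict}
Let $v$ have finite support. Let $\pi$ be the probability that the Gaussian prior with covariance $V$ falls outside $\cF(w)$. Then $\cR_n\ge(1-\sqrt{3\pi})B_n(v,\sigma^2)$.
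\end{lemma}

\begin{proof}
Let $f_\star=\theta^\top\phi$ be drawn from the prior, and let $\mathcal E$ be the event $\{f_\star\in\cF(w)\}$. Take an estimator, which we may assume to have values in $L^2$, and let $\hat\theta$ be its coefficient vector. Its maximal risk is at least $\E[\one_{\mathcal E}|\hat\theta-\theta|^2]$.

Let $\E'$ denote conditional expectation given the data. Put $\pi'=\E'\one_{\mathcal E^c}$, and let $\Sigma$ be the posterior covariance. Given the data, $e_j=\hat\theta_j-\theta_j$ is Gaussian. So $\E'e_j^4\le3(\E'e_j^2)^2$ and $\E'e_j^2\ge\Sigma_{jj}$. By the Cauchy--Schwarz inequality,
\[
\E'[\one_{\mathcal E}e_j^2]\ge(1-\sqrt{3\pi'})_+\,\E'e_j^2\ge(1-\sqrt{3\pi'})\,\Sigma_{jj}.
\]
The matrix $\Sigma$ depends only on $X$. Also $\E[\sqrt{\pi'}\mid X]\le\sqrt\pi$, because $\theta$ is independent of $X$. Summing over $j$ and taking expectations proves the lemma.
\end{proof}

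\subsection{The prior}

Let $\Lambda,\nu,W$ be as in \eqref{eq:Lambda}. Now put $\eta=\omega^{1/5}+\Lambda^{-1}$, which we may assume to be at most $1/10$. With $v^\circ$ from Proposition \ref{prop:saddle}, define
\[
v_k=\min\{(1-\eta)v_k^\circ,\ \eta^4w_k,\ \Lambda\tau\}.
\]
Under this prior, $\sum_k\|\mathrm P_kf_\star\|_2^2/w_k$ has mean at most $1-\eta$. Its variance is $2\sum_kN_k(v_k/w_k)^2\le2\eta^4$. Chebyshev's inequality gives $\pi\le2\eta^2$.

We claim that
\begin{equation}\label{eq:Hlow}
(1-2\eta)\cD\le H_v(\tau)\le\cD .
\end{equation}
The upper bound holds because $v\le v^\circ$. For the lower bound, let $h(z)=z/(z+\tau)$, so that $h(v_k^\circ)=\ell_k$. Both $h((1-\eta)v^\circ_k)$ and $h(\Lambda\tau)$ are at least $(1-\eta)\ell_k$. Hence $h(v_k)\ge(1-\eta)\ell_k$, except possibly for degrees with $v^\circ_k>\eta^4w_k$. Since $\sum_kN_kv_k^\circ/w_k=1$, these exceptional degrees have total multiplicity at most $\eta^{-4}\le\eta/\omega$.

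If $\omega=1/\cN_1$, they contribute at most $\eta\cN_1$ to $\sum_kN_k\ell_k$, and \eqref{eq:Hlow} follows. If $\omega=1/d+\tau/w_0$, their total multiplicity is less than $d$, so only $k=0$ can be exceptional. In that case $h(\eta^4w_0)\ge1-\omega/\eta^4\ge1-\eta$, and \eqref{eq:Hlow} follows again.

\subsection{The Bayes risk}

Let $1\le n\le(1-4\eta)\fn$. Since $\eta\fn\ge1$, we have $n+1\le(1-3\eta)\fn$. Proposition \ref{prop:regular} applies to $v$. If $\tau_n<\tau$, then part (b) of it and \eqref{eq:Hlow} give
\[
(n+1)\tau_n=\nu+B_n(v,\nu)\ge\sigma^2+H_v(\tau_n)\ge\frac{\tau_n}{\tau}(1-2\eta)S=(1-2\eta)\,\fn\,\tau_n,
\]
which is impossible. So $\tau_n\ge\tau$, and
\begin{equation}\label{eq:Blow}
B_n(v,\nu)\ge H_v(\tau)-\cD/\Lambda^2\ge(1-3\eta)\cD .
\end{equation}

It remains to pass from $\nu$ to $\sigma^2$. For $z>0$,
\[
0\le\psi_\nu(z)-\psi_{\sigma^2}(z)=\frac{z(\nu-\sigma^2)}{(z+\nu)(z+\sigma^2)}\le\frac{\nu-\sigma^2}{z+\nu},
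\]
and the difference vanishes at $z=0$. By \eqref{eq:post},
\[
B_n(v,\nu)-B_n(v,\sigma^2)\le\|V\|\,(\nu-\sigma^2)\,\E\tr(ZZ^\top+\nu I)^{-1}.
\]
By the Schur complement formula, each diagonal entry of $(ZZ^\top+\nu I)^{-1}$ has the law of $1/(\nu+F)$, where $F=\phi(x_n)^\top\Sigma_{n-1}\phi(x_n)$. Its mean $\E F=B_{n-1}(v,\nu)$ is at least $B_n(v,\nu)$. So $\nu+\E F\ge S/2$ by \eqref{eq:Blow}. Also $\sqrt W/\nu\le12\Lambda^{-4}\le1$. Proposition \ref{prop:regular}(a) therefore gives
\[
\E\frac1{\nu+F}=\frac1{\nu+\E F}\Big(1+\E\frac{\E F-F}{\nu+F}\Big)\le\frac{1+\sqrt W/\nu}{\nu+\E F}\le\frac4S .
\]
Consequently
\[
B_n(v,\nu)-B_n(v,\sigma^2)\le\Lambda\tau\cdot\frac{\cD}{\Lambda^2}\cdot\frac{4n}{S}\le4\eta\cD .
\]
With \eqref{eq:Blow} and Lemma \ref{lem:restrict}, we conclude that
\[
\cR_n\ge(1-\sqrt6\,\eta)(1-7\eta)\cD\ge(1-10\eta)\cD .
\]
Since $\eta\le M^{-c}+\omega^c$, part (ii) is proved. \qed

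\subsection{Proof of Proposition \ref{prop:sharp}}

Put $z=\sigma^{-2}$. For these weights $\cD(\tau)=n\tau/(1+n\tau)$, so \eqref{eq:new} reads $\cD^\star=1-z(\cD^\star)^2$. Its positive solution is the alternating Catalan series, whose terms decrease because $z<1/4$. Hence $\cD^\star\le1$ and
\[
\cD^\star\le1-z+2z^2-5z^3+14z^4 .
\]

Let $v_k=\one\{k\le L\}/n$. Let $\Gamma=\sum_{i\le n}\Pi_i$, where the $\Pi_i=\phi(x_i)\phi(x_i)^\top/n$ are independent rank-one projections with mean $I/n$. Then
\[
B_n(v,\sigma^2)=n^{-1}\E\tr(I+z\Gamma)^{-1}.
\]
Fix $\eta\in(0,1)$. The prior $(1-\eta)v$ has Bayes risk at least $(1-\eta)B_n(v,\sigma^2)$, and it lies in $\cF(w)$ with probability tending to one. Lemma \ref{lem:restrict} and $\eta\to0$ give $\liminf\cR_n\ge\liminf B_n(v,\sigma^2)$.

Let $m_j=n^{-1}\E\tr\Gamma^j$, and expand according to which indices coincide. A non-crossing pattern with $b$ distinct indices has expected trace $n^{1-b}$, so it contributes $1+o(1)$. Thus $m_1,m_2,m_3$ tend to $1,2,5$. For $j=4$ there are $14$ non-crossing patterns and one crossing pattern. Therefore
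\[
m_4=14+(n-1)\,\E\,q(x,x')^4+o(1),\qquad q(x,x')=\phi(x)^\top\phi(x')/n .
\]
The polynomial $q(x,\cdot)^2$ has degree at most $2L$ and equals $1$ at $x$. By the addition formula, $1\le N_{\le2L}\,\E q^4$. Since $n/N_{\le2L}\to2^{-d}$, we get $\liminf m_4\ge14+2^{-d}$.

Next, $\E e^{\Pi_i}=(1+(e-1)/n)I$. Applying the Golden--Thompson inequality once for each $i$ gives $\E\tr e^\Gamma\le ne^{e-1}$. So $m_5\le120e^{e-1}<700$. Finally, $(1+y)^{-1}\ge\sum_{j=0}^5(-y)^j$ for $y\ge0$. Altogether,
\[
\liminf_{L\to\infty}\cR_n-\cD^\star\ge2^{-d}z^4-700z^5=\frac{32^{-d}}{2\cdot1400^4}.
\]
Since $\cD^\star\le1$, the proposition follows. \qed

\end{document}
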